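\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Odd-Order P-Tensors, Congruence, and \\ a Hilbert-Type Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric P-tensors have been proposed as the odd-order counterpart of positive definite tensors. Unlike positive definiteness, the odd-order P-property depends on the basis. We ask what remains of it when the basis may be chosen freely. Up to congruence, four odd-order extensions of positive definiteness turn out to form a chain: strongly completely positive tensors, P-tensors, strongly doubly nonnegative tensors, and strictly copositive tensors. For every odd order $m\geq3$ and dimension $n\geq2$ we decide which inclusions are equalities. In particular, positivity of all H-eigenvalues forces a symmetric tensor to be a P-tensor in some basis if and only if $n=2$ or $(m,n)=(3,3)$. In these cases a tensor is congruent to a P-tensor exactly when its real projective zero set is nonsingular and connected. In all other cases there is an open set of tensors with positive entries and positive H-eigenvalues that are not P$_0$-tensors in any basis. As an application, a normal form is given for functions whose first nonzero derivative is a P-tensor.

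\vskip 12pt
\noindent{\bf Key words.} P-tensor, congruence, H-eigenvalue, doubly nonnegative tensor, completely positive tensor, real hypersurface

\vskip 12pt
\noindent{\bf AMS subject classifications.} 15A69, 15A18, 15B48, 14P25
\end{abstract}

\section{Introduction}

For a real symmetric matrix, being a P-matrix in the sense of Fiedler and Pt\'ak \cite{FP62}, having only positive eigenvalues, and being positive definite are the same property. The last description shows that this property belongs to the quadratic form and not to the basis in which it is written. By results of Qi \cite{Qi05} and of Song and Qi \cite{SQ15}, all of this remains true for symmetric tensors of even order, with H-eigenvalues in place of eigenvalues.

No form of odd degree is positive definite, and several substitutes are in use. They include strictly copositive tensors \cite{Qi13}, strongly completely positive tensors \cite{LQ15,QXX14}, and strongly doubly nonnegative tensors \cite{LQ15}. Ding, Luo and Qi \cite{DLQ15} defined P-tensors of odd order and proposed the symmetric ones as a further substitute. Their notion has since been used for complementarity problems \cite{GLQX15} and for the stability of polynomial systems \cite{CZJC26}. The work closest to ours is the comparison in \cite[Section~3]{DLQ15}. It places symmetric P-tensors between strongly completely positive and strictly copositive tensors, and it exhibits a doubly nonnegative tensor of order $3$ and dimension $3$ that is not a P$_0$-tensor. More recently, Qi and Cui \cite{QC25} introduced strongly positive semidefinite tensors and related them to completely positive tensors and to tensors without negative H-eigenvalues.

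These comparisons are made in a fixed basis, so a counterexample may reflect only a poor choice of coordinates. Indeed, we shall see that the example just mentioned becomes a P-tensor after a change of basis. This raises a question which, to our knowledge, has not been considered: \emph{which symmetric tensors of odd order are P-tensors in some basis, and does the even-order characterization by H-eigenvalues return once the basis is free?}

Write $[K]$ for the set of symmetric tensors that belong to a class $K$ in some basis. For odd order $m\geq 3$ and dimension $n\geq2$ we prove that
\begin{equation}\label{eq_chain}
[SCP_{m,n}]\ \subseteq\ [SP_{m,n}]\ \subseteq\ [SDNN_{m,n}]\ \subseteq\ [SCOP_{m,n}],
\end{equation}
where the four classes consist of the strongly completely positive tensors, the symmetric P-tensors, the strongly doubly nonnegative tensors, and the strictly copositive tensors. The middle inclusion has no fixed-basis counterpart. We then determine all cases of equality:
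\begin{itemize}
\item the first inclusion is an equality if and only if $(m,n)=(3,2)$;
\item the second is an equality if and only if $n=2$ or $(m,n)=(3,3)$;
\item the third is never an equality.
\end{itemize}
The second item is the main result (Theorem~\ref{thm_main}). It says that the spectral characterization returns for binary forms and ternary cubics and nowhere else. The list recalls Hilbert's theorem \cite{Hil88} that, beyond degree two, nonnegative forms are always sums of squares only for binary forms and ternary quartics. Our proof is independent of that theorem. The difficulty is to exclude all bases at once. We do so by showing that a nearly singular point of the form must lie close to the cone spanned by any basis in which the tensor is P$_0$.

Section~2 fixes the definitions and describes the zero set of a P-tensor. Section~3 proves \eqref{eq_chain}. Section~4 treats binary forms and ternary cubics and settles the first inclusion. Section~5 develops the obstruction and proves the main result. Section~6 gives an application to degenerate critical points, and Section~7 states what is left open.

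\section{Definitions and Basic Properties}

Throughout, $m\geq3$ is odd, $n\geq2$, and all tensors are real and symmetric. We identify a tensor $\ten{A}$ of order $m$ and dimension $n$ with its form $f(x)=\ten{A}x^m$, so that $\nabla f(x)=m\ten{A}x^{m-1}$. The identity tensor corresponds to
$$\varphi(x)=x_1^m+\dots+x_n^m.$$
Since $m-1$ is even, the definition of Ding, Luo and Qi takes the following form.

\begin{definition}[P- and P$_0$-tensors \cite{DLQ15}]
The tensor $f$ is a P-tensor (P$_0$-tensor) if every nonzero $x\in\R^n$ has an index $i$ with $x_i\neq0$ and $\partial_if(x)>0$ (respectively, $\partial_if(x)\geq0$).
\end{definition}

A \emph{singular point} of $f$ is a nonzero \emph{real} vector $u$ with $\nabla f(u)=0$, and $f$ is \emph{nonsingular} if it has none. At a singular point, Euler's identity gives $f(u)=0$ and $\nabla^2f(u)u=0$. We call $u$ a \emph{node} if the kernel of $\nabla^2f(u)$ is exactly $\R u$. Equivalently, $u$ is a nondegenerate critical point of $f$ on one, and then on every, affine hyperplane that contains $u$ and misses the origin. The zero set of $f$ in $\R\mathbb{P}^{n-1}$ is denoted by $Z(f)$.

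A real number $\lambda$ is an \emph{H-eigenvalue} \cite{Qi05} of $f$ if $f-\lambda\varphi$ has a singular point. We say that $f$ is \emph{H-positive} if it has no H-eigenvalue $\lambda\leq0$; see \cite{QC25} for a discussion of this class. As $\varphi$ is nonsingular,
\begin{equation}\label{eq_hpos}
f\text{ is H-positive}\iff (1-s)\varphi+sf\text{ is nonsingular for all }s\in[0,1].
\end{equation}
By compactness, H-positivity is an open condition.

A tensor is \emph{strongly doubly nonnegative} if it is H-positive and has nonnegative entries. It is \emph{completely positive} if $f(x)=\sum_k\ip{a_k}{x}^m$ with all $a_k\in\R^n_+$, and \emph{strongly} so if the $a_k$ can be chosen to span $\R^n$. It is \emph{copositive} if $f\geq0$ on $\R^n_+$, and \emph{strictly} so if $f>0$ on $\R^n_+\setminus\{0\}$. We use the following known facts.

\begin{lemma}[{\cite[Theorem 2.1, Propositions 3.3 and 3.4]{DLQ15}}]\label{lem_known}
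Strongly completely positive tensors are P-tensors, P-tensors are H-positive, and symmetric P$_0$-tensors are copositive.
\end{lemma}

\begin{definition}[Congruence]
The tensor of $f$ in a basis $v_1,\dots,v_n$ of $\R^n$ is the tensor of the form $\xi\mapsto f(\xi_1v_1+\dots+\xi_nv_n)$. Any such tensor is said to be congruent to $f$. For a class $K$, the set of tensors congruent to a member of $K$ is denoted by $[K]$.
\end{definition}

In the basis $v_1,\dots,v_n$, the partial derivatives become $\ip{\nabla f}{v_i}$, and the entries become the values $\ten{A}(v_{i_1},\dots,v_{i_m})$ of the associated multilinear form. In particular, if $f(v)>0$, then $f$ has positive entries in every basis whose vectors are close enough to $v$.

A positive definite form has an empty projective zero set. The next theorem gives the odd-order counterpart. Its proof is the standard path method of Moser \cite{Mos65}.

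\begin{theorem}\label{thm_normal}
Let $f$ be H-positive. There is a homeomorphism $\Phi$ of $\R^n$, with $\Phi(cx)=c\Phi(x)$ for all $c\in\R$, such that $f\circ\Phi=\varphi$. If $f$ is a P-tensor, then $\Phi$ can be chosen to preserve the sign of every coordinate.
\end{theorem}
\begin{proof}
Put $f_s=(1-s)\varphi+sf$ for $s\in[0,1]$. In general take $W_s=\nabla f_s$, and for a P-tensor take instead $(W_s)_i=x_i^2\partial_if_s$. Then $\ip{W_s}{\nabla f_s}>0$ away from the origin. In the first case this is \eqref{eq_hpos}. In the second, an index with $x_i\neq0$ and $\partial_if(x)>0$ also has $\partial_if_s(x)>0$. The vector field
\begin{equation}\label{eq_field}
V_s=\frac{\varphi-f}{\ip{W_s}{\nabla f_s}}\,W_s
\end{equation}
is smooth away from the origin and satisfies $V_s(cx)=cV_s(x)$ for $c\neq0$. Hence $\|V_s(x)\|\leq L\|x\|$ for a constant $L$, and its trajectories obey
\begin{equation}\label{eq_gronwall}
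e^{-L}\|\gamma(0)\|\leq\|\gamma(s)\|\leq e^{L}\|\gamma(0)\|.
\end{equation}
They therefore exist on all of $[0,1]$, forwards and backwards, and the time-one map extends by $\Phi(0)=0$ to a homogeneous homeomorphism. Along a trajectory,
$\frac{d}{ds}f_s(\gamma(s))=f-\varphi+\ip{\nabla f_s}{V_s}=0$, so $f\circ\Phi=\varphi$. For a P-tensor, $(V_s)_i$ is $x_i$ times a smooth function, so the sign of $x_i$ is constant along trajectories.
\end{proof}

The map $x\mapsto(x_1^m,\dots,x_n^m)$ induces a homeomorphism of $\R\mathbb{P}^{n-1}$ taking $Z(\varphi)$ onto a hyperplane. We obtain a necessary condition that does not involve the basis.

\begin{corollary}\label{cor_connected}
If $f$ is congruent to an H-positive tensor, and in particular if it is congruent to a P-tensor, then $f$ is nonsingular and $Z(f)$ is homeomorphic to $\R\mathbb{P}^{n-2}$.
\end{corollary}

\section{Comparison up to Congruence}

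Fisher and Fuller \cite{FF58} showed that a matrix with positive leading principal minors can be given a positive spectrum by a positive diagonal scaling; see also \cite{Bal70}. Their idea of choosing the scaling factors one at a time, at widely separated scales, adapts to H-eigenvalues.

\begin{lemma}\label{lem_scaling}
Suppose that for no $k\in\{1,\dots,n\}$ is there a nonzero $x\in\R^n$ with
$$x_j=0\ \ (j<k),\qquad \partial_kf(x)\leq0,\qquad \partial_jf(x)=0\ \ (j>k).$$
Then $f(Dx)$ is H-positive for some positive diagonal matrix $D$.
\end{lemma}
\begin{proof}
It suffices to find $M_1,\dots,M_n>0$ such that $f+t\sum_jM_jx_j^m$ is nonsingular for all $t\geq0$, and to take $D={\rm diag}(M_j^{-1/m})$. We use induction on the number of variables. In one variable the hypothesis says that $f=ax_1^m$ with $a>0$, and any $M_1$ works.

In general, the restriction of $f$ to $x_1=0$ satisfies the hypothesis, which provides $M_2,\dots,M_n$. Suppose that no $M_1$ works. Then for every positive integer $M_1$ there are $t\geq0$ and a unit vector $x$ with
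\begin{equation}\label{eq_scaling}
\partial_jf(x)=-mtM_jx_j^{m-1},\qquad j=1,\dots,n.
\end{equation}
The left-hand sides are bounded, and $\sum_jM_jx_j^{m-1}$ is bounded below by a positive constant. Thus $t$ is bounded, and we may assume that $t\to t^*$ and $x\to x^*$ as $M_1\to\infty$.

If $t^*=0$, then \eqref{eq_scaling} gives $\partial_1f(x^*)\leq0$ and $\partial_jf(x^*)=0$ for $j>1$, against the hypothesis. If $t^*>0$, then $x_1^*=0$ because $tM_1x_1^{m-1}$ is bounded. The equations with $j>1$ now contradict the choice of $M_2,\dots,M_n$.
\end{proof}

\begin{theorem}\label{thm_chain}
Every symmetric P-tensor is congruent to an H-positive tensor with positive entries. Moreover, the chain \eqref{eq_chain} holds, its last term is the set of all nonzero tensors, and its last inclusion is strict.
\end{theorem}
\begin{proof}
Let $f$ be a P-tensor, and let $e_1,\dots,e_n$ be the standard basis. Put $v_n=e_n$ and $v_i=e_n+\eta e_i$ for $i<n$. Since $f(e_n)>0$, the entries of $f$ in this basis are positive for small $\eta>0$.

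We check the hypothesis of Lemma~\ref{lem_scaling} in this basis. Suppose that $z\neq0$ lies in ${\rm span}(v_k,\dots,v_n)={\rm span}(e_k,\dots,e_n)$, with $\ip{\nabla f(z)}{v_k}\leq0$ and $\ip{\nabla f(z)}{v_j}=0$ for $j>k$. If $k=n$, then $\partial_nf(z)\leq0$. If $k<n$, then $\partial_nf(z)=0$, and hence $\partial_jf(z)\leq0$ for all $j\geq k$. Either way $\partial_jf(z)\leq0$ whenever $z_j\neq0$, which is impossible for a P-tensor. So a positive rescaling of the $v_i$ makes the tensor H-positive, and it keeps the entries positive.

This proves the first assertion and the middle inclusion. The first inclusion follows from Lemma~\ref{lem_known}. A nonzero form of odd degree is positive at some vector, so it has positive entries, and is strictly copositive, in a suitable basis. Members of $[SDNN_{m,n}]$ are nonsingular and hence nonzero, while $x_1^m$ is nonzero and singular.
\end{proof}

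\section{Binary Forms and Ternary Cubics}

In two families of cases the necessary condition of Corollary~\ref{cor_connected} is sufficient. For cubics we need the real Hesse normal form.

\begin{lemma}[{\cite[Theorem 6.3]{BM17}}]\label{lem_hesse}
A real ternary cubic that defines a smooth complex curve is congruent to
$h_k=x_1^3+x_2^3+x_3^3-3kx_1x_2x_3$ for some real $k\neq1$. The set $Z(h_k)$ is connected if $k<1$ and has two components if $k>1$.
\end{lemma}

\begin{theorem}\label{thm_small}
Let $n=2$ or $(m,n)=(3,3)$. Then $f$ is congruent to a P-tensor if and only if $f$ is nonsingular and $Z(f)$ is connected.
\end{theorem}
\begin{proof}
Necessity is Corollary~\ref{cor_connected}. Let $f$ be nonsingular with $Z(f)$ connected.

\smallskip\noindent{\bf Case 1:} $n=2$. Here $Z(f)$ is a single simple root. After a linear change of variables, $f=x_1q$ with $q$ positive definite. At a point $x\neq0$ with $\partial_2f(x)=0$ we have $\partial_1f(x)>0$. Indeed, $\partial_1f(x)=q(x)$ if $x_1=0$, and otherwise Euler's identity gives $\partial_1f(x)=mq(x)$. By compactness of the unit circle there is $\eta>0$ such that
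$$\eta\,\partial_1f(x)+|\partial_2f(x)|>0\qquad\text{for all }x\neq0.$$
Take the basis $v_\pm=\eta e_1\pm e_2$. The inequality says that one of $\ip{\nabla f(x)}{v_\pm}$ is positive, which is the P-condition when both new coordinates of $x$ are nonzero. If $x=cv_\pm$ with $c\neq 0$, then $\ip{\nabla f(x)}{v_\pm}=mc^{m-1}\eta\,q(v_\pm)>0$.

\smallskip\noindent{\bf Case 2:} $(m,n)=(3,3)$ and the complex curve is smooth. By Lemma~\ref{lem_hesse} we may take $f=h_k$ with $k<1$. Then $\partial_if=3(x_i^2-kx_jx_l)$ for $\{i,j,l\}=\{1,2,3\}$. If some coordinate of $x$ vanishes, then $\partial_if(x)>0$ whenever $x_i\neq0$. If no coordinate vanishes and all three derivatives are nonpositive, then multiplying the inequalities $0<x_i^2\leq kx_jx_l$ gives $k^3\geq1$, a contradiction. Thus $h_k$ is a P-tensor for every $k<1$.

\smallskip\noindent{\bf Case 3:} $(m,n)=(3,3)$ and the complex curve is singular. A singularity is not real, so its conjugate is a second one. By B\'ezout's theorem, the real line through the two is a component of the curve. Thus $f=\ell q$ with $\ell$ linear and $q$ quadratic, both real. The sets $Z(\ell)$ and $Z(q)$ are disjoint because $f$ is nonsingular, so connectedness forces $q$ to be definite. Hence $f$ is congruent to $x_1\|x\|^2$. The derivative of this form in the direction $e_1$ is positive definite, and the same holds in all nearby directions. It is therefore a P-tensor in any basis close enough to $e_1$.
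\end{proof}

The tensor in \cite[Example~3.1]{DLQ15} is H-positive and has $(m,n)=(3,3)$. Although it is not a P$_0$-tensor, Corollary~\ref{cor_connected} and Theorem~\ref{thm_small} show that it is congruent to a P-tensor.

We can now settle the first inclusion of \eqref{eq_chain}.

\begin{theorem}\label{thm_cp}
We have $[SCP_{3,2}]=[SP_{3,2}]$. For every other $(m,n)$ there is a symmetric P-tensor that is not congruent to any completely positive tensor.
\end{theorem}
\begin{proof}
A binary cubic in $SP_{3,2}$ is the product of a linear form and a definite quadratic form, by Corollary~\ref{cor_connected}. All such products are congruent to $x_1\|x\|^2$, and $x_1^3+x_2^3$ is one of them. This proves the first assertion.

For a form $f$, let $D(f)=\{d:\ip{\nabla f(x)}{d}\geq0\text{ for all }x\}$. If $f$ is completely positive, then $D(f)\supseteq\R^n_+$. So $D(f)$ has nonempty interior whenever $f$ is congruent to a completely positive tensor. Consider the ternary, respectively binary, forms
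$$
g_\eps=\begin{cases}
x_1x_2x_3+\eps(x_1^3+x_2^3+x_3^3),&m=3,\\
x_1\big((x_1^2-x_2^2)^2\|x\|^{m-5}+\eps\|x\|^{m-1}\big),&m\geq5.
\end{cases}
$$
For $\eps>0$ they are congruent to P-tensors, by Cases 2 and 1 above. The form $g_0$ has two nonproportional nodes, namely $e_1,e_2$ for $m=3$ and $e_1\pm e_2$ for $m\geq5$. If $d\in D(g_0)$, then $\ip{\nabla g_0}{d}$ is minimal at each node $u$, so $\nabla^2g_0(u)d=0$ and $d\in\R u$. Hence $D(g_0)=\{0\}$. A limit of unit vectors in $D(g_\eps)$ as $\eps\to0$ would lie in $D(g_0)$, so $D(g_\eps)=\{0\}$ for small $\eps>0$.

We thus have a P-tensor $g$ in $r$ variables with $D(g)=\{0\}$, where $r=3$ for $m=3$ and $r=2$ for $m\geq5$. For $n\geq r$, the form $f=g+x_{r+1}^m+\dots+x_n^m$ is a P-tensor. The first $r$ coordinates of every $d\in D(f)$ vanish, so $D(f)$ has empty interior.
\end{proof}

The proof uses complete positivity only through the inequality $\ten{A}x^{m-1}\geq0$ for all $x$. The same examples are therefore not congruent to any strongly positive semidefinite tensor in the sense of \cite{QC25}.

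\section{Nodes and the Main Classification}

The following lemma restricts the bases in which a nearly singular tensor can be P$_0$. The bases are allowed to degenerate along the sequence.

\begin{lemma}\label{lem_node}
Let $F$ and $G$ be forms of degree $m$, and let $u$ be a node of $F$ with $G(u)>0$. Let $f_k=F+\eps_kG_k$, where $\eps_k>0$, $\eps_k\to0$ and $G_k\to G$. Suppose that $f_k$ is a P$_0$-tensor in a basis $v_1^k,\dots,v_n^k$, and let $C_k$ be the convex cone generated by that basis. Then ${\rm dist}(u,C_k)\to0$.
\end{lemma}
\begin{proof}
Suppose that ${\rm dist}(u,C_k)\geq\kappa>0$ along a subsequence. The unit vector pointing from the nearest point of $C_k$ to $u$ has nonpositive inner product with every $v_i^k$, and inner product at least $\kappa$ with $u$. Since the $v_i^k$ form a basis, a perturbation of size at most $1/k$ yields a vector $p_k$ with
\begin{equation}\label{eq_negative}
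\ip{p_k}{v_i^k}<0,\qquad i=1,\dots,n.
\end{equation}
Passing to a further subsequence, we have $p_k\to p$ with $\ip{p}{u}\geq\kappa$.

Consider the system
\begin{equation}\label{eq_ift}
\nabla F(z)+\eps\nabla H(z)=\mu q,\qquad \ip{p}{z-u}=0
\end{equation}
in the unknowns $(z,\mu)\in\R^n\times\R$. The parameters are $\eps\in\R$, $q\in\R^n$, and a form $H$ of degree $m$. When $\eps=0$, the pair $(u,0)$ is a solution for all $q$ and $H$. At $(\eps,q,H)=(0,p,G)$ the linearization at this solution is
$$(\dot z,\dot\mu)\mapsto\big(\nabla^2F(u)\dot z-\dot\mu p,\ \ip{p}{\dot z}\big).$$
If the image is zero, then pairing the first component with $u$ gives $\dot\mu=0$. Thus $\dot z\in\R u$, and $\ip{p}{\dot z}=0$ gives $\dot z=0$. By the implicit function theorem, \eqref{eq_ift} has a locally unique smooth solution $(z,\mu)(\eps,q,H)$, and uniqueness gives $\mu(0,q,H)=0$.

Differentiate the first equation with respect to $\eps$ at $(0,p,G)$ and pair it with $u$. By Euler's identity,
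$$\frac{\partial\mu}{\partial\eps}(0,p,G)=\frac{mG(u)}{\ip{p}{u}}>0.$$
This derivative stays positive near $(0,p,G)$, so $\mu_k=\mu(\eps_k,p_k,G_k)>0$ for large $k$. The corresponding point $z_k$ satisfies $\nabla f_k(z_k)=\mu_kp_k$. By \eqref{eq_negative}, $\ip{\nabla f_k(z_k)}{v_i^k}<0$ for all $i$, which contradicts the P$_0$-property.
\end{proof}

In a fixed basis the lemma locates the nodes of a P$_0$-tensor.

\begin{corollary}
Every node of a symmetric P$_0$-tensor of odd order lies in $\R^n_+\cup(-\R^n_+)$.
\end{corollary}
\begin{proof}
Let $u$ be a node of the P$_0$-tensor $F$. Replacing $u$ by $-u$ if necessary, we may assume that it has a positive coordinate. Choose $G=\sum_iM_ix_i^m$ with all $M_i>0$ and $G(u)>0$. Then $F+\eps G$ is a P-tensor for all $\eps>0$, and Lemma~\ref{lem_node} applies with $C_k=\R^n_+$.
\end{proof}

When the basis varies, we combine the lemma with copositivity.

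\begin{proposition}\label{prop_obstruction}
Let $u_1,\dots,u_s$ be nodes of $F$, and let $G(u_j)>0$ for all $j$. If $F(u_1+\dots+u_s)<0$, then for every sufficiently small $\eps>0$ the tensor $F+\eps G$ has a neighborhood in which no tensor is congruent to a P$_0$-tensor.
\end{proposition}
\begin{proof}
Otherwise there are positive $\eps_k\to0$ and tensors $f_k$, congruent to P$_0$-tensors, within distance $\eps_k^2$ of $F+\eps_kG$. Then $f_k=F+\eps_kG_k$ with $G_k\to G$. Let $C_k$ be the cone generated by a basis in which $f_k$ is P$_0$. By Lemma~\ref{lem_node} there are $u_j^k\in C_k$ with $u_j^k\to u_j$. Their sum lies in $C_k$, where $f_k\geq0$ by Lemma~\ref{lem_known}. In the limit $F(u_1+\dots+u_s)\geq0$, a contradiction.
\end{proof}

It remains to realize this obstruction with an H-positive tensor. We first build the nodes in one variable fewer.

\begin{lemma}\label{lem_g}
Let $m\geq5$ and $r\geq2$, or let $m=3$ and $r\geq3$. There are a form $g$ of degree $m$ on $\R^r$, a linear form $\ell$, and nodes $u_1,\dots,u_s$ of $g$ such that $\ell(u_j)=1$ for all $j$, every singular point of $g$ is a multiple of some $u_j$, and $g(u_1+\dots+u_s)<0$.
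\end{lemma}
\begin{proof}
For $m\geq5$, take $\ell=x_1$, $u_{1},u_{2}=e_1\pm e_2$, and $g=-x_1R$, where
$$R=\big((x_1^2-x_2^2)^2+(x_3^2+\dots+x_r^2)\|x\|^2\big)\|x\|^{m-5}.$$
The form $R$ vanishes only at the multiples of $u_1$ and $u_2$, and these two points are nondegenerate minima of $R$ on $x_1=1$. Hence they are nodes of $g$. At any other zero of $g$ we have $x_1=0$ and $\partial_1g=-R\neq0$. Finally, $g(2e_1)<0$.

For $m=3$, let $\sigma_k$ be the $k$th elementary symmetric polynomial in $x_1,\dots,x_r$. Take $g=-\sigma_3$, $\ell=\sigma_1$, and $u_j=e_j$ for $j=1,\dots,r$. At a singular point,
$$\partial_i\sigma_3=\sigma_2-x_i(\sigma_1-x_i)=0\qquad\text{for all }i.$$
Summing over $i$ gives $(r-2)\sigma_2=0$. Thus $\sigma_1^2=\|x\|^2\neq0$ and each $x_i$ is $0$ or $\sigma_1$, so exactly one coordinate is nonzero. On the hyperplane $x_j=1$, the Hessian of $\sigma_3$ at the singular point $e_j$ has size $r-1\geq2$, with zeros on the diagonal and ones elsewhere. It is invertible, so $e_j$ is a node. Finally, $g(e_1+\dots+e_r)<0$.
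\end{proof}

\begin{theorem}\label{thm_counter}
Let $n\geq3$ and $(m,n)\neq(3,3)$. There is a nonempty open set of symmetric tensors that have positive entries, are H-positive, and are not congruent to any P$_0$-tensor.
\end{theorem}
\begin{proof}
Put $r=n-1$ and take $g,\ell,u_j$ from Lemma~\ref{lem_g}. After a linear change of variables in $\R^r$ we may assume that $\ell=x_1+\dots+x_r$. Write points of $\R^n$ as $z=(x,y)\in\R^r\times\R$, and define
$$F_\delta(x,y)=y^m+\delta y^2\ell(x)^{m-2}+g(x).$$
The point $(u_j,0)$ is singular for $F_\delta$, and the Hessian there is block diagonal with blocks $\nabla^2g(u_j)$ and $2\delta$. So it is a node for $\delta>0$. Moreover, $F_\delta$ is negative at the sum of these nodes.

\smallskip\noindent{\bf Step 1: the basis.} Let $v_i=e_n-\eta e_i$ for $i\leq r$, and $v_n=e_n+\eta(e_1+\dots+e_r)$. The coordinates of $(x,y)$ in this basis are
$$\xi_n=\frac1n\Big(y+\frac{\ell(x)}{\eta}\Big),\qquad \xi_i=\xi_n-\frac{x_i}{\eta}\quad(i\leq r).$$
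Since $F_0(e_n)=1$, we can fix $\eta>0$ so that $F_0$ has positive entries in this basis. Since $\xi_n(u_j,0)=1/(n\eta)>0$, we can then fix $M>0$ so that
$$G=\xi_1^m+\dots+\xi_r^m+M\xi_n^m$$
is positive at every $(u_j,0)$. The derivative
$\partial_yG=\frac mn(\xi_1^{m-1}+\dots+\xi_r^{m-1}+M\xi_n^{m-1})$ is positive definite. In the basis $\mathcal{B}=(v_1,\dots,v_r,M^{-1/m}v_n)$, the form $G$ is the identity tensor and $F_0$ still has positive entries.

\smallskip\noindent{\bf Step 2: the pencil.} We claim that if $\delta>0$ is small enough, then $F_\delta+tG$ is nonsingular for all $t>0$. If not, there is a sequence of positive $\delta\to0$, with numbers $t>0$ and unit vectors $z=(x,y)$ depending on $\delta$, such that
\begin{align}
my^{m-1}+t\,\partial_yG(z)&=-2\delta y\,\ell(x)^{m-2},\label{eq_y}\\
\nabla g(x)&=-(m-2)\delta y^2\ell(x)^{m-3}\nabla\ell-t\,\nabla_xG(z).\label{eq_x}
\end{align}
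Both terms on the left of \eqref{eq_y} are nonnegative, and $\partial_yG$ is positive definite. Hence $y\to0$ and $t\to0$. By \eqref{eq_x}, a subsequence of the $x$ converges to a singular point of $g$, that is, to a nonzero multiple of some $u_j$. The equations are homogeneous in $z$, so we may divide $z$ by $\ell(x)$. Now $\ell(x)=1$ and $z\to(u_j,0)$.

Set $\tau=\delta y^2+t$, which is positive and tends to $0$. By \eqref{eq_x}, $\nabla g(x)=O(\tau)$. On the hyperplane $\ell=1$, the point $u_j$ is a nondegenerate critical point of $g$ with value $0$. Therefore $x-u_j=O(\tau)$ and $g(x)=O(\tau^2)$. On the other hand, pairing \eqref{eq_x} with $x$ gives
$$-mg(x)=(m-2)\delta y^2+t\ip{x}{\nabla_xG(z)},$$
and $\ip{x}{\nabla_xG(z)}\to mG(u_j,0)>0$. So eventually $-g(x)\geq c\tau$ for a constant $c>0$. This contradiction proves the claim.

\smallskip\noindent{\bf Step 3: the tensor.} Fix $\delta>0$ so small that the claim holds and $F_\delta$ has positive entries in the basis $\mathcal{B}$. For $\eps>0$, let $\ten{A}_\eps$ be the tensor of $F_\delta+\eps G$ in this basis. Its entries are positive. If $\lambda$ is an H-eigenvalue of $\ten{A}_\eps$, then $F_\delta+(\eps-\lambda)G$ is singular, so $\lambda\geq\eps$ by the claim. Thus $\ten{A}_\eps$ is H-positive. Both properties are open. By Proposition~\ref{prop_obstruction}, for small $\eps$ no tensor near $\ten{A}_\eps$ is congruent to a P$_0$-tensor.
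\end{proof}

\begin{theorem}\label{thm_main}
For odd $m\geq3$ and $n\geq2$, the following statements about symmetric tensors of order $m$ and dimension $n$ are equivalent.
\begin{itemize}
\item[\rm(a)] Every nonsingular tensor with connected zero set is congruent to a P-tensor.
\item[\rm(b)] Every H-positive tensor is congruent to a P-tensor.
\item[\rm(c)] $[SP_{m,n}]=[SDNN_{m,n}]$.
\item[\rm(d)] Every H-positive tensor with positive entries is congruent to a P$_0$-tensor.
\item[\rm(e)] $n=2$ or $(m,n)=(3,3)$.
\end{itemize}
\end{theorem}
\begin{proof}
Corollary~\ref{cor_connected} gives (a)$\Rightarrow$(b), and Theorem~\ref{thm_chain} gives (b)$\Rightarrow$(c). The implication (c)$\Rightarrow$(d) is immediate. Theorem~\ref{thm_counter} gives (d)$\Rightarrow$(e), and Theorem~\ref{thm_small} gives (e)$\Rightarrow$(a).
\end{proof}

If positive entries are not required, a smoothing of Cayley's four-nodal cubic surface gives a simple counterexample to (b) for $(m,n)=(3,4)$.

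\begin{example}\rm
Let
$$f_\eps=y(x_1x_2+x_1x_3+x_2x_3)-x_1x_2x_3+\eps(x_1^3+x_2^3+x_3^3+y^3).$$
The form $f_0$ is the third elementary symmetric polynomial in $-x_1,-x_2,-x_3,y$. So $e_1,e_2,e_3$ are nodes of $f_0$, and $f_0(e_1+e_2+e_3)=-1$. By Proposition~\ref{prop_obstruction}, $f_\eps$ is not congruent to a P$_0$-tensor for small $\eps>0$.

To see that $f_\eps$ is H-positive for $\eps>0$, we check that $f_{c/3}$ is nonsingular for all $c>0$. With $\sigma_k=\sigma_k(x_1,x_2,x_3)$, a singular point would satisfy
$$\sigma_2+cy^2=0,\qquad y(x_j+x_l)-x_jx_l+cx_i^2=0\quad\text{for }\{i,j,l\}=\{1,2,3\}.$$
Subtracting two of the last three equations shows that $y=x_l+c(x_i+x_j)$ whenever $x_i\neq x_j$. If the $x_i$ are all equal, the first equation forces the point to be zero. If, say, $x_1=x_2=a\neq b=x_3$, then $y=a+c(a+b)$, and the equation with $i=3$ becomes $a^2+ca^2+c(a+b)^2=0$, which is impossible. If the $x_i$ are distinct, then $c=1$ and $y=\sigma_1$, so $\sigma_2=-\sigma_1^2$. The last three equations then add up to $6\sigma_1^2=0$, and again the point is zero.
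\end{example}

\section{An Application to Degenerate Critical Points}

Ding, Luo and Qi \cite[Proposition~6.4 and Remark~6.5]{DLQ15} considered a point at which the first nonzero derivative of a function is an odd-order P-tensor. They showed that the function increases in every nonnegative direction. That conclusion needs only strict copositivity. The full P-property determines the function on a whole neighborhood, orthant by orthant. The next statement is a determinacy result of Kuiper--Kuo type \cite{Kuo69}, in which the P-property identifies the model and lets us keep the coordinate signs.

\begin{proposition}
Let $h$ be of class $C^{m+1}$ near $0\in\R^n$. Suppose that its derivatives of orders $1,\dots,m-1$ vanish at $0$ and that $\nabla^mh(0)$ is a P-tensor. Then there is a homeomorphism $\Psi$ between neighborhoods of $0$, preserving the sign of every coordinate, such that
$$h(\Psi(x))=h(0)+x_1+\dots+x_n.$$
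\end{proposition}
\begin{proof}
Assume that $h(0)=0$, and let $f(x)=\nabla^mh(0)x^m/m!$. Then $h=f+O(\|x\|^{m+1})$ and $\nabla h=\nabla f+O(\|x\|^m)$. Put $h_s=(1-s)\varphi+sh$. By the proof of Theorem~\ref{thm_normal} and homogeneity, $\sum_ix_i^2(\partial_if_s)^2\geq2c\|x\|^{2m}$ for some $c>0$ and all $s\in[0,1]$. Hence $\sum_ix_i^2(\partial_ih_s)^2\geq c\|x\|^{2m}$ near $0$.

Form the field \eqref{eq_field} with $h$ in place of $f$ and $(W_s)_i=x_i^2\partial_ih_s$. It is $C^1$ on a punctured neighborhood of $0$ and is $O(\|x\|)$. By \eqref{eq_gronwall}, its forward and backward time-one maps are defined near $0$ and extend continuously to $0$. As before, we obtain a sign-preserving local homeomorphism $\Phi$ with $h\circ\Phi=\varphi$. Take $\Psi(x)=\Phi(x_1^{1/m},\dots,x_n^{1/m})$.
\end{proof}

\section{Conclusions}

Once the basis is free, the four odd-order extensions of positive definiteness in \eqref{eq_chain} are linearly ordered, and Theorems~\ref{thm_chain}, \ref{thm_cp} and \ref{thm_main} give all coincidences among them. For binary forms and ternary cubics, congruence to a P-tensor is equivalent both to congruence to an H-positive tensor and to a topological condition on the zero set. In every other case it is strictly stronger than each of these, and the gap has nonempty interior. We have not found an intrinsic description of $[SP_{m,n}]$ in those cases. The first instances of that problem are cubic surfaces and plane quintics.

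\end{document}
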